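# Boundary kernels and local asymptotics of spline estimators on the whole interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise bias and variance of regression, penalized and smoothing spline estimators are obtained at every point of the interval. The results cover every spline degree $p$ and penalty order $q\le p$, as well as non-equidistant knots and designs, and impose no relation between the number of knots and the smoothing parameter. They rest on a closed formula for the boundary kernel, which is shown to move analytically from the regression spline case to the smoothing spline case. For $p<2q-1$ the bias expansion requires smoothness of the knot density, and the critical Hölder exponent is $(2q-p-1)^2/(p+1)$. Consequences for the choice of parameters are given.

## 1. Introduction

Suppose that observations follow the model
$$y_i=f(x_i)+\epsilon_i\quad(i=1,\ldots,N),$$
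where $x_i\in[0,1]$ and the errors are uncorrelated with mean zero and variance $\sigma^2$. A spline estimator of $f$ is linear in the data, $\hat f(x)=N^{-1}\sum_iW(x,x_i)y_i$, but its weights are defined only implicitly. Its local behaviour is therefore studied through an explicit approximation to $W$, the equivalent kernel.

For smoothing splines this kernel is well understood, including at the boundary (Silverman, 1984; Messer and Goldstein, 1993; Eggermont and LaRiccia, 2006). The effect of the boundary on their integrated risk was found by Rice and Rosenblatt (1983); see also Utreras (1988). For regression splines, Huang and Studden (1993) gave the cubic kernel on the real line. Zhou et al. (1998), building on Barrow and Smith (1978), expressed the bias through a Bernoulli polynomial. The more general bias formula of Cattaneo et al. (2020) contains a further, implicitly defined projection term.

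For penalized splines, Claeskens et al. (2009) and Xiao (2019) proved risk bounds and local expansions involving inverse matrices of growing dimension. Wang et al. (2011) and Xiao et al. (2012) obtained boundary kernels when the knots are so dense that the estimator behaves like a smoothing spline. Schwarz and Krivobokova (2016) found a kernel on the real line that covers every number of knots. Their bias and variance theorem for non-periodic functions assumes $p=2q-1$, equidistant knots and observations, and a point away from the boundary. They sketched an extension to other designs without proof, and left the boundary open with a conjecture.

This article removes these three restrictions. We find the boundary kernel of all spline estimators, prove the conjectured transition, and expand the bias and variance uniformly on $[0,1]$. We also determine how smooth the knot density must be for the expansion to hold.

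## 2. Model and equivalent kernels

Fix $1\le q\le p$ and put $m=p+1$. Knots $0=\tau_0<\cdots<\tau_K=1$ divide $[0,1]$ into cells of lengths $d_i=\tau_{i+1}-\tau_i$. A spline of degree $p$ is a $C^{p-1}$ function that is a polynomial of degree at most $p$ on each cell. The estimator $\hat f$ minimizes
$$\frac1N\sum_{i=1}^N\{y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(t)\}^2dt,\qquad\lambda\ge0,$$
over all such splines. Let $G_N$ be the empirical measure of the design and set
$$a_N(u,v)=\int uv\,dG_N+\lambda\int_0^1u^{(q)}v^{(q)}dt.$$
The weight function $W(x,\cdot)$ is the spline satisfying $a_N\{W(x,\cdot),v\}=v(x)$ for every spline $v$.

Write
$$\delta=K^{-1},\qquad h=\delta+\lambda^{1/(2q)},\qquad k_q=\pi K\lambda^{1/(2q)}.$$
The parameter $k_q$ is that of Schwarz and Krivobokova (2016), and $h$ has the order of their bandwidth. We assume $h\to0$ as $N\to\infty$ and place no restriction on $k_q$. For a fixed positive continuous density $g$, let $D_N(s)$ be the supremum of $|G_N(I)-\int_Ig|$ over intervals $I\subset[0,1]$ of length at most $s$.

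**Condition 1.** There is a constant $A$ with $\delta/A\le d_i\le A\delta$ for all $i$, and $\max_i|d_{i+1}/d_i-1|\to0$.

**Condition 2.** $D_N(h)=o(h)$.

For $x_i=i/N$, Condition 2 means $Nh\to\infty$. For independent design points with density $g$, Bernstein's inequality shows that it holds almost surely if $Nh/\log N\to\infty$; moments are then conditional on the design. A third condition is used only when $p<2q-1$.

**Condition 3.** $D_N(\delta)=o(\delta)$, and $\tau_i=\varphi^{-1}(i/K)$ for a distribution function $\varphi$ on $[0,1]$, which may depend on $N$. Uniformly in $N$, its density $\varphi'$ is bounded away from zero and is bounded in the Hölder space $C^\alpha$ for some
$$\alpha>\alpha_*=\frac{(2q-p-1)^2}{p+1}.$$

Let $B_n$ be the Bernoulli polynomials. Put $b_n(t)=B_n(\{t\})/n!$, where $\{t\}$ is the fractional part, and $\beta_n=b_n(0)$. In this notation, the bias in Theorem 2 of Schwarz and Krivobokova (2016) is
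$$E\hat f(x)-f(x)=f^{(2q)}(x)\{(-1)^{q+1}\lambda-\delta^{2q}b_{2q}(Kx)\}+o(h^{2q}).\tag{1}$$
It is stated for $p=2q-1$, $x_i=i/N$, $\tau_i=i/K$ and Hölder continuous $f^{(2q)}$. The distance from $x$ to the boundary must exceed a multiple of $h\log(1/h)$.

## 3. Spline spaces on the half-line

Let $\mathcal V^+$ and $\mathcal V$ be the square integrable splines of degree $p$ with integer knots on $[0,\infty)$ and on $\mathbb R$. For $\kappa\ge0$, both are Hilbert spaces under
$$a_\kappa(u,v)=\int\{uv+\kappa u^{(q)}v^{(q)}\}.$$
Denote their reproducing kernels by $\mathcal K^+_\kappa$ and $\mathcal K_\kappa$. Up to an affine change of variables, $\mathcal K_\kappa$ is the kernel of Schwarz and Krivobokova (2016) with $\kappa=(k_q/\pi)^{2q}$. The boundary kernel is
$$\mathcal K^b_\kappa(x,t)=\mathcal K^+_\kappa(x,t)-\mathcal K_\kappa(x,t),\qquad x,t\ge0.$$

For $j=0,\ldots,p-1$, let $u_j\in\mathcal V^+$ represent the functional $v\mapsto v^{(j)}(0)$, so that $u_j(x)=\partial_t^j\mathcal K^+_\kappa(x,0)$. These functionals are linearly independent. Hence the Gram matrix $\Gamma=\{u_j^{(i)}(0)\}$ of $u=(u_0,\ldots,u_{p-1})^{\rm T}$ is positive definite.

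Both $u$ and $\Gamma$ can be computed from the exponential splines of Schoenberg (1973). We normalize them by
$$\sum_{n\ge0}\Psi_n(t,z)y^n=\frac{ye^{ty}}{e^y-z}\quad(0\le t<1),\qquad\Psi_n(t+1,z)=z\Psi_n(t,z),$$
and write $\psi_n(z)=\Psi_n(0,z)$. Then $\Psi_n(t,1)=b_n(t)$. For $z\ne1$,
$$\psi_{n+1}(z)=-\frac{\Pi_n(z)}{n!\,(z-1)^{n+1}},$$
where $\Pi_1=1$, $\Pi_2=z+1$, $\Pi_3=z^2+4z+1,\ldots$ are the Euler–Frobenius polynomials. Define
$$P(z)=\frac{\Pi_{2p+1}(z)}{(2p+1)!}+(-1)^q\kappa(z-1)^{2q}\frac{\Pi_{2p-2q+1}(z)}{(2p-2q+1)!},$$
$$Y_j(z)=(-1)^{j+1}\{\psi_{m+1+j}(z)+(-1)^q\kappa\,\mathbb I(j\ge q)\,\psi_{m+1+j-2q}(z)\}.$$
The zeros of $P$ also govern the kernel on the real line (Schwarz and Krivobokova, 2016, Lemma 2).

**Lemma 1.** *The polynomial $P$ has exactly $p$ zeros $z_1,\ldots,z_p$ in the open unit disc, and they are distinct for all but finitely many $\kappa\ge0$. If $z$ is one of them, or if $z=1$, then*
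$$a_\kappa\{\Psi_m(\cdot,z),v\}=\sum_{j=0}^{p-1}Y_j(z)v^{(j)}(0)\tag{2}$$
*for every exponentially decaying $v\in\mathcal V^+$. When the zeros are distinct, the matrix $Y=\{Y_j(z_k)\}$ is invertible and, with $Z=\{\psi_{m-j}(z_k)\}$,*
$$u(x)^{\rm T}=\{\Psi_m(x,z_1),\ldots,\Psi_m(x,z_p)\}Y^{-1},\qquad\Gamma=ZY^{-1}.\tag{3}$$
*Rows are indexed by $j=0,\ldots,p-1$ and columns by $k=1,\ldots,p$. At the remaining values of $\kappa$, $u$ and $\Gamma$ are obtained by continuity.*

## 4. Asymptotic equivalent kernels on the half-line

Let $\mathcal K^+_{ss}$ and $\mathcal K_{ss}$ be the smoothing spline kernels, that is, the reproducing kernels of the Sobolev spaces $H^q[0,\infty)$ and $H^q(\mathbb R)$ under $\int\{uv+u^{(q)}v^{(q)}\}$. Put $\mathcal K^b_{ss}=\mathcal K^+_{ss}-\mathcal K_{ss}$ and $D={\rm diag}\{1,-1,\ldots,(-1)^{p-1}\}$.

**Theorem 1.** *Let $1\le q\le p$ and $\omega=\kappa^{1/(2q)}$. The constants below depend only on $p$.*

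*(i) For all $\kappa\ge0$ and $x,t\ge0$,*
$$\mathcal K^b_\kappa(x,t)=u(x)^{\rm T}(\Gamma+D\Gamma D)^{-1}u(t).\tag{4}$$
*This kernel is positive semidefinite of rank $p$, and*
$$|\mathcal K^b_\kappa(x,t)|\le C(1+\omega)^{-1}e^{-c(x+t)/(1+\omega)}.$$

*(ii) The map $\kappa\mapsto\mathcal K^b_\kappa(x,t)$ is real analytic on $[0,\infty)$, and $\sup_{x,t}|\mathcal K^b_\kappa-\mathcal K^b_0|\le C\kappa$.*

*(iii) With $\gamma=\min\{2q-1,\,2(p+1-q)\}$, as $\kappa\to\infty$,*
$$\sup_{x,t}|\omega\mathcal K^+_\kappa(\omega x,\omega t)-\mathcal K^+_{ss}(x,t)|\asymp\omega^{-\gamma}.$$
*The same holds on the real line. Consequently $\omega\mathcal K^b_\kappa(\omega x,\omega t)=\mathcal K^b_{ss}(x,t)+O(\omega^{-\gamma})$ uniformly.*

Parts (ii) and (iii) give the smooth transition of boundary kernels conjectured by Schwarz and Krivobokova (2016). On the real line, part (iii) shows that the order $k_q^{1-2q}$ in their Theorem 1 is exact, and gives the exact order for every other degree.

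For example, if $p=q=1$, then $\Gamma=(\kappa+1/12)^{-1/2}$ and $z_1=(2-\Gamma)/(2+\Gamma)$. The function $u_0$ is the broken line with $u_0(i)=\Gamma z_1^i$, and $\mathcal K^b_\kappa(x,t)=u_0(x)u_0(t)/(2\Gamma)$.

## 5. Local asymptotics of spline estimators

By reflection it suffices to consider $x\in[0,1/2]$. For $x\in[\tau_i,\tau_{i+1})$ define
$$d=d_i,\qquad\kappa=\frac{\lambda}{g(x)d^{2q}},\qquad\xi=\Big\lfloor\frac{\tau_i}d+\frac12\Big\rfloor+\frac{x-\tau_i}d.$$
For equidistant knots, $d=\delta$ and $\xi=Kx$. The functions $u_j$ and $Y_j$ below are evaluated with this $\kappa$.

**Theorem 2.** *Let $1\le q\le p$ and $f\in C^{\max(m,2q)}[0,1]$. Assume Conditions 1 and 2, and also Condition 3 if $p<2q-1$. Then $\hat f$ is unique for large $N$. There is $c>0$ such that, uniformly in $x\in[0,1/2]$ and $t\in[0,1]$,*
$$W(x,t)=\frac1{g(x)d}\,\mathcal K^+_\kappa\Big\{\xi,\Big(\xi+\frac{t-x}d\Big)_+\Big\}+o\big(h^{-1}e^{-c|x-t|/h}\big),\tag{5}$$
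$${\rm var}\,\hat f(x)=\frac{\sigma^2\{1+o(1)\}}{Ng(x)d}\int_0^\infty\mathcal K^+_\kappa(\xi,s)^2ds\asymp\frac1{Nh},\tag{6}$$
$$\begin{aligned}E\hat f(x)-f(x)={}&(-1)^{q+1}\lambda\frac{f^{(2q)}(x)}{g(x)}-d^mf^{(m)}(x)b_m(\xi)\\&+\kappa\sum_{j=0}^{q-1}(-1)^jd^{q+j}f^{(q+j)}(0)\,u_{q-1-j}(\xi)\\&+d^mf^{(m)}(0)\sum_{j=0}^{p-1}Y_j(1)u_j(\xi)+o\{R(x)\},\end{aligned}\tag{7}$$
*where*
$$R(x)=\delta^m+\lambda+\lambda e^{-cx/h}\sum_{j=0}^{q-1}|f^{(q+j)}(0)|\,h^{j-q}.$$
*If $p\ge2q-1$, $\tau_i=i/K$, $x_i=i/N$ and $Nh^{q+1}\to\infty$, then the remainder in (7) is $o(\delta^m+\lambda)$ uniformly up to the boundary.*

For $x\ge Ch\log(1/h)$ with $C$ large, both sums in (7) are negligible, and Theorem 1(i) allows $\mathcal K^+_\kappa$ to be replaced by $\mathcal K_\kappa$. This recovers (1) and the corresponding variance without the Hölder assumption. The last assertion keeps the precision of (1) on the whole interval. It applies, for instance, to $h\asymp N^{-1/(4q+1)}$.

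For cubic splines with $q=2$, the explicit part of (7) is
$$-f^{(4)}(x)\Big\{\frac\lambda{g(x)}+d^4b_4(\xi)\Big\}+\Big\{\kappa d^2f''(0)+\frac{d^4f^{(4)}(0)}{30240}\Big\}u_1(\xi)-\kappa d^3f'''(0)u_0(\xi).$$

The second sum in (7) is present even without a penalty. If $\lambda=0$ and $p\ge2$, then one of $Y_0(1)=-\beta_{p+2}$ and $Y_1(1)=\beta_{p+3}$ is nonzero, and the $u_j$ are linearly independent. Thus the bias of a regression spline keeps its order at the boundary, but it is not given there by the Bernoulli polynomial alone.

The next theorem shows that the inequality $\alpha>\alpha_*$ in Condition 3 cannot be weakened.

**Theorem 3.** *Let $q\le p<2q-1$, $r=m-q$ and $0<\alpha\le\alpha_*$. Take $f(t)=t^m/m!$, $x_i=i/N$, $K\to\infty$, $K=o(N)$, $\lambda=\delta^m$ and $\ell=\lambda^{1/(2q)}$. Let the knot density be*
$$\varphi'(t)\propto\{1+\ell^\alpha\cos(t/\ell)\}^{-1/(2r)}.$$
*Then Conditions 1–3 hold except for the inequality $\alpha>\alpha_*$. Uniformly in $x\in[1/4,1/2]$, the bias minus the explicit terms of (7) equals*
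$$\tfrac12(-1)^q\beta_{2r}\,\delta^m\ell^{\alpha-\alpha_*}\{\cos(x/\ell+m\pi/2)+o(1)\}.$$
*Since $R(x)\asymp\delta^m$ on this interval, (7) fails.*

For $\alpha<\alpha_*$, the irregularity of the knots even changes the order of the interior bias. For $p=q=2$ the critical exponent is $1/3$.

## 6. Choice of parameters

Theorem 2 determines how much the boundary adds to the risk. Put
$$\Lambda(\kappa)=\kappa^2\int_0^\infty u_{q-1}(s)^2ds.$$

**Corollary 1.** *Under the assumptions of Theorem 2, let $\tau_i=i/K$ and $g=1$, so that $\kappa=\lambda K^{2q}$. Suppose that $f^{(q)}(0)\ne0$ and $f^{(m)}\not\equiv0$. Then*
$$\sup_{0\le x\le1}|E\hat f(x)-f(x)|\asymp\delta^m+\lambda h^{-q},$$
$$\int_0^1(E\hat f-f)^2\sim|\beta_{2m}|\,\delta^{2m}\int_0^1\{f^{(m)}\}^2+\delta^{2q+1}\Lambda(\kappa)\{f^{(q)}(0)^2+f^{(q)}(1)^2\}.$$
*The function $\Lambda$ is strictly increasing, and*
$$\delta^{2q+1}\Lambda(\kappa)\asymp\lambda^2h^{1-2q}\asymp h^{2q+1}\min(1,k_q^{4q}).$$

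Schwarz and Krivobokova (2016) expected boundary effects to grow with $k_q$. The corollary proves this as strict monotonicity at fixed $K$, and in order of magnitude at fixed $h$.

The maximal bias has the interior order $\delta^m+\lambda$ if and only if $\lambda=O(K^{-p-q-1})$. For $p=2q-1$ this means $k_q=O(K^{-1/2})$. Boundary effects therefore begin well below the value $k_q\asymp1$ that separates the two interior regimes. In the integrated squared bias, the boundary term is negligible if and only if $\lambda=o(K^{-p-q-1/2})$.

For any fixed $k_q>0$, the integrated mean squared error has order $h^{2q+1}+(Nh)^{-1}$, whatever the degree. Its best order is then $N^{-(2q+1)/(2q+2)}$, as for smoothing splines. In contrast, $K\asymp N^{1/(2p+3)}$ and $\lambda=O(K^{-p-q-1})$ give a mean squared error of order $N^{-(2p+2)/(2p+3)}$ at every point. For cubic splines with $q=2$ these rates are $N^{-5/6}$ and $N^{-8/9}$.

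## 7. Discussion

One family of kernels, $\mathcal K^+_\kappa$, describes spline estimators at all points of the interval. With knot density $\varphi'$ and design density $g$, the local counterpart of $k_q$ is asymptotically $k_q\varphi'(x)g(x)^{-1/(2q)}$. When $\varphi'=g$, this agrees with the parameter proposed by Schwarz and Krivobokova (2016).

Theorem 3 gives a reason to take $p\ge2q-1$: the expansion then needs no smoothness of the knot density. Our results concern fixed $p$ and $q$, the integral penalty, and tuning parameters that do not depend on the responses. Design densities that vanish are not covered.

## Appendix. Technical details

The positive constants $c,C$ may change from line to line. They do not depend on $N$, $K$, $\lambda$, $x$ or $t$.

### A.1. Proof of Lemma 1

The zeros of $\Pi_{2n+1}$ are simple and negative, and form $n$ reciprocal pairs (Schoenberg, 1973). Hence $z^{-n}\Pi_{2n+1}(z)>0$ for $|z|=1$. On this circle also $(-1)^qz^{-q}(z-1)^{2q}=|z-1|^{2q}$, so $z^{-p}P(z)>0$. The argument principle gives $p$ zeros in the disc. The leading coefficient and the discriminant of $P$ are polynomials in $\kappa$ that are nonzero at $\kappa=0$. Multiple zeros therefore occur for only finitely many $\kappa$.

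Let functions $E_n$ satisfy $E_n'=E_{n-1}$ on each cell and be continuous for $n\ge2$. For a spline $v$ on $[0,b]$ and $\iota\in\{0,q\}$, repeated integration by parts gives
$$\int_0^bE_{m-\iota}v^{(\iota)}=\sum_{j=\iota}^{p-1}(-1)^{j-\iota}\big[E_{m+1+j-2\iota}v^{(j)}\big]_0^b+(-1)^{p-\iota}\int_0^bE'_{2m-2\iota}v^{(p)}.\tag{A1}$$
Since $v^{(p)}$ is constant on cells, the last integral depends on $E_{2m-2\iota}$ only through its values at the knots.

The generating function shows that $E_n=\Psi_n(\cdot,z)$ has the required properties. Letting $b\to\infty$, the difference between the two sides of (2) is
$$(-1)^p(z-1)\{\psi_{2m}(z)+(-1)^q\kappa\psi_{2m-2q}(z)\}\sum_{i\ge0}z^iv^{(p)}(i+).$$
This vanishes for $z=1$. For $z\ne1$ the expression in braces is $-P(z)/(z-1)^{2m}$, which proves (2).

For $z=z_k$, identity (2) extends by density to all $v\in\mathcal V^+$. Thus $\Psi_m(\cdot,z_k)=\sum_jY_j(z_k)u_j$. These are nonzero eigenfunctions of the shift $v\mapsto v(\cdot+1)$, so they are linearly independent when the $z_k$ are distinct. Hence $Y$ is invertible. Differentiation at zero gives $Z=\Gamma Y$, and (3) follows.

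By Markov's inequality, the penalty form is represented by a bounded positive semidefinite operator $\mathcal B$ on $\mathcal V^+$ with the $L_2$ inner product. The representer of a bounded functional under $a_\kappa$ is $(I+\kappa\mathcal B)^{-1}$ applied to its representer under $a_0$. This proves continuity in $\kappa$. $\square$

### A.2. Two auxiliary lemmas

Dividing all lengths by $h$ leads to the following setting. A *normalized problem* consists of:

- a closed interval $J$ of length at least one, possibly unbounded;
- a number $\theta\in(0,1]$ and a partition of $J$ into cells with lengths in $[\theta/A,A\theta]$;
- a measure $\mu$ and a function $g:J\to[1/A,A]$ such that $|\mu(I)-\int_Ig|\le\varepsilon$ for all intervals $I\subset J$ of length at most one.

Let $V$ be the splines of degree $p$ in $H^q(J)$, and put
$$a(u,v)=\int uv\,d\mu+(1-\theta)^{2q}\int u^{(q)}v^{(q)}.$$
Write $\|\cdot\|_S$ for the norm of $H^q(S\cap J)$, omitting $S$ when $S=J$. Any interval $S\subset J$ of length at least one splits into intervals with lengths in $[1/2,1]$. Integration by parts on each gives
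$$\Big|\int_Sv\,(d\mu-g\,ds)\Big|\le2\varepsilon\int_S(|v|+|v'|).\tag{A2}$$

We use the standard local spline projector $Q$ (Schumaker, 2007, Chapters 4 and 6). On a cell $I$, the spline $Qv$ depends only on $v$ on the union $I^*$ of the cells at most $p$ cells from $I$. Moreover,
$$\|(v-Qv)^{(j)}\|_{L_2(I)}\le C\theta^{l-j}\|v^{(l)}\|_{L_2(I^*)}\qquad(0\le j\le l\le m).\tag{A3}$$
Apply $Q$ to the product of $v\in V$ with a translate of a fixed smooth step function. This gives a constant $L\ge1$ and, for every $s$, a spline $v_{[s]}\in V$ such that
$$v_{[s]}=0\text{ on }(-\infty,s],\qquad v_{[s]}=v\text{ on }[s+L,\infty),\qquad\|v_{[s]}\|_S\le C\|v\|_{S+[-L,L]}\tag{A4}$$
for all intervals $S$. The next proof uses a cut-off argument familiar from finite element theory; compare Douglas et al. (1975).

**Lemma 2.** *There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, we have $a(v,v)\asymp\|v\|^2$ on $V$. The representer $w$ of evaluation at $y\in J$ then satisfies*
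$$\|w\|_{[s-1,s+1]}\le Ce^{-c|s-y|}.$$
*All constants depend only on $p$ and $A$.*

*Proof.* On $V$,
$$\|v\|^2\le C\int[v^2+(1-\theta)^{2q}\{v^{(q)}\}^2].$$
This follows from Markov's inequality if $\theta\ge1/2$, and from the interpolation inequality for intermediate derivatives otherwise. Applying (A2) to $v^2$ gives the equivalence of norms. Since $a(w,w)=w(y)\le C\|w\|$, we have $\|w\|\le C$.

For $s\in J$ with $s\ge y$, we have $a(w,w_{[s]})=0$. The integrands in $a(w_{[s]}-w,w_{[s]})$ vanish outside $[s,s+L]$. By (A2) and (A4),
$$c\|w_{[s]}\|^2\le a(w_{[s]}-w,w_{[s]})\le C\|w\|^2_{[s-2L,s+2L]}.$$
Hence $e(s)=\|w\|^2_{[s,\infty)}$ satisfies $e(s+2L)\le C\{e(s-2L)-e(s+2L)\}$. It thus decreases by a factor at most $C/(1+C)$ over each step of length $4L$. The left side of $y$ is treated in the same way. $\square$

**Lemma 3.** *Consider a sequence of normalized problems with $\varepsilon\to0$, $\theta\to\theta_\infty$ and evaluation points $y\to y_\infty$. Suppose that:*

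- *$g$ tends to a constant $g_\infty$ uniformly on bounded sets;*
- *the intervals exhaust $J_\infty=\mathbb R$, or have left endpoint zero and exhaust $J_\infty=[0,\infty)$;*
- *if $\theta_\infty>0$, then zero is a knot and, for each $i$, the $i$th knot counted from zero tends to $id_\infty$.*

*Let $V_\infty=H^q(J_\infty)$ if $\theta_\infty=0$. Otherwise let $V_\infty$ be its subspace of splines with knots in $d_\infty\mathbb Z$. On bounded intervals, the representers $w$ converge in $C^{q-1}$ and weakly in $H^q$ to the representer of evaluation at $y_\infty$ in $V_\infty$ under*
$$a_\infty(u,v)=g_\infty\int uv+(1-\theta_\infty)^{2q}\int u^{(q)}v^{(q)}.$$

*Proof.* By Lemma 2 and compact embedding, every subsequence has a further subsequence converging in the stated sense to some $w_\infty\in H^q(J_\infty)$. If $\theta_\infty>0$, Markov's inequality bounds the derivatives up to order $p$. The convergence then holds in $C^{p-1}$, and $w_\infty\in V_\infty$.

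Let $v$ be a smooth function of bounded support if $\theta_\infty=0$, and a B-spline otherwise. Such functions span a dense subspace of $V_\infty$. Each is an $H^q$ limit of splines $v_n$ from the given problems, with uniformly bounded supports. In the first case take $v_n=Qv$, and in the second take the B-spline with the same index.

By (A2) we may pass to the limit in $a(w,v_n)=v_n(y)$. This yields $a_\infty(w_\infty,v)=v(y_\infty)$, which determines $w_\infty$ uniquely. $\square$

### A.3. Proof of Theorem 1

(i) We use the formula for the reproducing kernel of a closed subspace (Aronszajn, 1950). Finite-rank boundary corrections of a related kind are known for Green's functions; see Raket (2026).

Let $\mathcal V^-$ be the mirror image of $\mathcal V^+$. Then $\mathcal V$ is the subspace of $\mathcal V^-\oplus\mathcal V^+$ on which the $p$ functionals $v^{(j)}(0+)-v^{(j)}(0-)$ vanish. Their representers equal $u_j(t)$ on the right and $-(-1)^ju_j(-t)$ on the left, so their Gram matrix is $\Gamma+D\Gamma D$. The kernel of $\mathcal V$ is that of the direct sum minus that of the span of these representers. This gives (4), positivity and the rank.

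It also shows that $\mathcal K^b_\kappa(x,x)$ is the squared distance to $\mathcal V$ from $\mathcal K^+_\kappa(x,\cdot)$, extended by zero. Divide lengths by $1+\omega$ to obtain a normalized problem, with representer $w$ at $y=x/(1+\omega)$. The spline $w_{[1]}$ extends by zero to the whole line. By (A4) and Lemma 2, $\|w-w_{[1]}\|\le Ce^{-cy}$. This proves the bound for $x=t$, and the Cauchy–Schwarz inequality gives it in general.

(ii) With $\mathcal B$ as in Section A.1,
$$\mathcal K^+_\kappa(x,t)=\big\langle(I+\kappa\mathcal B)^{-1}\mathcal K^+_0(x,\cdot),\,\mathcal K^+_0(t,\cdot)\big\rangle_{L_2}.$$
The norms of $\mathcal K_0^+(x,\cdot)$ are bounded. The operator $(I+\kappa\mathcal B)^{-1}$ is analytic in $\kappa$ and differs from $I$ by at most $\kappa\|\mathcal B\|$. The same argument applies to $\mathcal K_\kappa$.

(iii) Put $\theta=1/\omega$ and $G_x=\mathcal K^+_{ss}(x,\cdot)$. The function $\omega\mathcal K^+_\kappa(\omega x,\omega\,\cdot)$ is the orthogonal projection of $G_x$ onto the splines of mesh $\theta$. The difference of the two kernels at $(x,t)$ is therefore the inner product of the projection errors of $G_x$ and $G_t$. Its supremum norm is the supremum over $x$ of the squared distance from $G_x$ to these splines.

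In the sense of distributions, $G_x+(-1)^qG_x^{(2q)}$ is the unit mass at $x$. Hence, for a fixed smooth cut-off $\chi$ equal to one near zero,
$$G_x(t)=(-1)^q\chi(t-x)\frac{(t-x)_+^{2q-1}}{(2q-1)!}+\widetilde G_x(t),$$
where $\widetilde G_x$ is bounded in $H^{2q}$ uniformly in $x$.

Suppose that $m\ge2q$. Use (A3) with $l=2q$, except on the boundedly many cells with $x\in I^*$. On those use $l=2q-1$ and the boundedness of $G_x^{(2q-1)}$. The distance is $O(\theta^{q-1/2})$.

For the lower bound, place $x$ at the midpoint of a cell $I$. By scaling, the $L_2(I)$ distance from $(t-x)_+^{q-1}$ to polynomials of degree $p-q$ is $c\theta^{q-1/2}$. The corresponding distance for $\widetilde G_x^{(q)}$ is $O(\theta^q)$.

If $m<2q$, then (A3) with $l=m$ gives the upper bound $C\theta^{m-q}$. For fixed $x$, there is an interval on which $G_x$ is a nonzero solution of $G+(-1)^qG^{(2q)}=0$. It is not a polynomial, so $|G_x^{(m)}|\ge c$ on a subinterval. Each cell there contributes at least $c\theta^{2(m-q)+1}$ to the squared distance, and there are at least $c/\theta$ such cells.

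The proof on $\mathbb R$ is identical. $\square$

### A.4. Proof of Theorem 2

**Step 1. Comparison with the half-line.** Put $\theta=\delta/h$, $e_x(t)=e^{-c|x-t|/h}$ and $t_0=x-d\xi$, so that $|t_0|\le d/2$. Write $w=W(x,\cdot)$ and
$$\tilde w(t)=\{g(x)d\}^{-1}\mathcal K^+_\kappa\{\xi,(t-t_0)/d\},\qquad t\ge t_0.$$
Then $\tilde w$ represents evaluation at $x$ among the splines with knots $t_0,t_0+d,\ldots$, under
$$\tilde a(u,v)=g(x)\int uv+\lambda\int u^{(q)}v^{(q)}.$$

After lengths and inner products are divided by $h$, both problems are normalized, with $\varepsilon=D_N(h)/h$ and $\varepsilon=0$ respectively. Lemma 2 gives uniqueness of $\hat f$ and
$$|w^{(j)}(t)|,\ |\tilde w^{(j)}(t)|\le Ch^{-1-j}\theta^{-(j-q+1/2)_+}e_x(t)\qquad(0\le j\le p).\tag{A5}$$
Here Sobolev's inequality is used for $j<q$, and equivalence of norms for polynomials on a cell for $j\ge q$. The lemma also bounds the integrals of $|w^{(q)}|$ and $|\tilde w^{(q)}|$ over $[t-h,t+h]$ by $Ch^{-q}e_x(t)$.

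To prove uniform statements, take an arbitrary sequence $x=x_N$. Passing to a subsequence, assume that $x$, $\theta$, $d/h$ and $(x-\tau_i)/h$ converge, and that $x/h$ converges in $[0,\infty]$.

If $x/h\to\infty$, place the origin of both problems at their common knot $\tau_i$. Otherwise place the origins at $0$ and $t_0$. In the latter case $t_0/h\to0$. This is clear if $\theta\to0$. If $\theta$ has a positive limit, then $i$ is bounded, and Condition 1 gives $\tau_i/d-i\to0$.

In both cases Condition 1 permits the use of Lemma 3, and the two rescaled representers have the same nonzero limit. Their tails are controlled by Lemma 2. After decreasing $c$, we obtain (5) and
$$w^{(j)}(0)=\frac{u_j(\xi)}{g(x)d^{j+1}}+o\{h^{-1-j}e_x(0)\}\qquad(j<q).\tag{A6}$$
Together with (A2), the convergence gives
$$\int w^2dG_N\sim g(x)\int\tilde w^2\asymp h^{-1},$$
which is (6). It also gives
$$a_N\{w,(\cdot-x)^m\}=\tilde a\{\tilde w,(\cdot-x)^m\}+o(h^m).\tag{A7}$$

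**Step 2. Decomposition of the bias.** The functional $\Delta(v)=a_N(w,v)-v(x)$ vanishes on splines, and
$$E\hat f(x)-f(x)=\Delta(f)-\lambda\int_0^1w^{(q)}f^{(q)}.$$
Integrate the last term by parts $q$ times. The contributions at $t=1$ are $o(\lambda)$ by (A5), so
$$-\lambda\int w^{(q)}f^{(q)}=\lambda\sum_{j=0}^{q-1}(-1)^jf^{(q+j)}(0)w^{(q-1-j)}(0)+(-1)^{q+1}\lambda\int wf^{(2q)}+o(\lambda).$$
Since $\int w\,dG_N=1$, (A2) gives $\int wg=1+o(1)$. Uniform continuity of $f^{(2q)}/g$ then gives $\int wf^{(2q)}=f^{(2q)}(x)/g(x)+o(1)$. With (A6), this accounts for the first and third terms of (7).

Put $S(\xi)=\sum_jY_j(1)u_j(\xi)$. It remains to prove
$$\Delta(f)=-d^mf^{(m)}(x)b_m(\xi)+d^mf^{(m)}(0)S(\xi)+o\{R(x)\}.\tag{A8}$$
By (A5), $|u_j(\xi)|\le C\theta^{\min(j+1,\,q+1/2)}e_x(0)$. Since $\kappa$ enters $Y_j$ only for $j\ge q$,
$$d^m|S(\xi)|\le C\theta(\delta^m+\lambda h^{m-2q})e_x(0)\le Ch^me_x(0).\tag{A9}$$
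Let $T_n$ be the Taylor polynomial of $f$ at $x$ of degree $n$, for $m\le n\le\max(m,2q)$. The decay of $w$ and $w^{(q)}$, uniform continuity of $f^{(n)}$ and $\lambda\le h^{2q}$ give
$$\Delta(f-T_n)=o(h^n).\tag{A10}$$

**Step 3. The case where $m\ge2q$ or $\theta$ has a positive limit.** Here $h^m=O(\delta^m+\lambda)$. The function $(s-\xi)^m/m!-b_m(s)$ is a spline of degree $p$ with polynomial growth. By exponential decay, the reproducing property of $\mathcal K^+_\kappa(\xi,\cdot)$ extends to it. Using (2) with $z=1$, we get
$$\tilde a\{\tilde w,(\cdot-x)^m/m!\}=d^m\{-b_m(\xi)+S(\xi)\}.$$
Now (A7) and (A10) with $n=m$ give
$$\Delta(f)=d^mf^{(m)}(x)\{-b_m(\xi)+S(\xi)\}+o(h^m).$$
By (A9), replacing $f^{(m)}(x)S(\xi)$ by $f^{(m)}(0)S(\xi)$ changes this by $o(h^m)$. This proves (A8) in the present case.

**Step 4. Regularity of the weights in the remaining case.** In Steps 4–6, let $m<2q$ and $\theta\to0$, so that $\lambda\sim h^{2q}$. Put $r=m-q$ and $\nu=2q-m$. Then $1\le r\le q-1$, $2r+\nu=m$ and $\alpha_*=\nu^2/m<\nu$. By (A9), the term containing $S$ in (A8) is $o\{R(x)\}$.

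We claim that, for $j\le p$ and each interior knot $\tau_k$,
$$|w^{(j)}(t)|\le Ch^{-1-j}e_x(t),\qquad|w^{(p)}(\tau_k+)-w^{(p)}(\tau_k-)|\le C\delta h^{-1-m}e_x(\tau_k).\tag{A11}$$
We also claim that, for every $v\in C^{p-1}$ that is $C^m$ on each closed cell,
$$|\Delta(v)|\le C\delta^{2r}h^\nu\sup|v^{(m)}|,\tag{A12}$$
the derivative being taken within cells.

The functional $v\mapsto v(x)-\int wv\,dG_N$ vanishes on polynomials of degree below $q$. It therefore equals $\int\zeta v^{(q)}$, with Peano kernel
$$\zeta(t)=\frac1{(q-1)!}\Big\{(x-t)_+^{q-1}-\int w(s)(s-t)_+^{q-1}dG_N(s)\Big\}.$$
For $t>x$, (A5) gives $|\zeta^{(j)}(t)|\le Ch^{q-1-j}e_x(t)$ for $j\le q-1$, almost everywhere when $j=q-1$. The same bound holds for $t<x$, as is seen by subtracting the polynomial $(s-t)^{q-1}$ from the truncated power.

Let $\mathcal P$ be the $L_2[0,1]$ projection onto splines of degree $r-1$. The reproducing property of $w$ says that
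$$\lambda w^{(q)}=\mathcal P\zeta.$$
The kernel of $\mathcal P$ is bounded by $C\delta^{-1}e^{-c'|s-t|/\delta}$. This is immediate for $r=1$, and follows from Lemma 2 with $\theta=1$ for $r\ge2$. We may assume $c<c'$.

Let $\zeta_t$ be the Taylor polynomial of $\zeta$ at $t$ of degree $r-1$. Then
$$|\zeta(s)-\zeta_t(s)|\le C|s-t|^rh^{\nu-1}e_x(t)e^{c|s-t|/\delta}.$$
On the cell containing $t$ and on its neighbours, it follows that
$$|\mathcal P\zeta-\zeta_t|=|\mathcal P(\zeta-\zeta_t)|\le C\delta^rh^{\nu-1}e_x(t).$$
Markov's inequality on these cells gives (A11). We also obtain $\int|\zeta-\mathcal P\zeta|\le C\delta^rh^\nu$.

For (A12), subtract a spline from $v$ so that $v^{(p)}$ is continuous. The same Taylor argument gives $|v^{(q)}-\mathcal Pv^{(q)}|\le C\delta^r\sup|v^{(m)}|$. The claim follows from
$$\Delta(v)=-\int(\zeta-\mathcal P\zeta)\{v^{(q)}-\mathcal Pv^{(q)}\}.$$

**Step 5. A two-scale expansion.** The construction in this step is of the kind used in periodic homogenization (Bensoussan et al., 1978). Decreasing $\alpha$ if necessary, assume that it is not an integer and that $\alpha_*<\alpha<\nu$. Write $\mathcal D=\delta\,d/dt$.

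We first smooth $\varphi$ without moving the knots. Extend it to a $C^{1+\alpha}$ function and convolve at scale $\delta$ with a smooth compactly supported kernel of unit mass whose moments of orders $1,\ldots,\nu$ vanish. This changes $\varphi$ by $O(\delta^{1+\alpha})$. Restore its values at the knots by adding disjoint smooth bumps of width proportional to $\delta$ and height $O(\delta^{1+\alpha})$.

The new density, still called $\varphi'$, is bounded away from zero. For each fixed $k\ge0$,
$$\|\mathcal D^k\varphi'\|_\infty\le C\delta^{\min(k,\alpha)},\qquad\|\mathcal D^k\varphi'\|_{C^\alpha}\le C.\tag{A13}$$
For the convolution, the first bound holds because the $k$th derivative of the kernel annihilates polynomials of degree below $k$, and the second because that derivative is integrable. For the bumps, both follow by scaling.

Put $T=T_{2q}$ and $F=T^{(m)}$. Starting from $c_{0,0}=F$, $c_{0,l}=0$ for $l\ge1$, and $c_{n,-1}=0$, define
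$$c_{n,l}=\frac{c_{n-1,l}-\mathcal Dc_{n,l-1}}{\varphi'},\qquad\widetilde E_n=\delta^n\sum_{l=0}^\nu c_{n,l}\,b_{n+l}(K\varphi).$$
Thus $c_{n,0}=F/(\varphi')^n$ and $\widetilde E_0=F$. Each term of $\mathcal D^jc_{n,l}$ contains $j+l$ applications of $\mathcal D$, distributed over $F$ and factors $\varphi'$. By (A13), it is $O(\delta^{\min(j+l,\alpha)})$. Within cells the recursion gives
$$\widetilde E_n'=\widetilde E_{n-1}+\delta^{n-1}(\mathcal Dc_{n,\nu})\,b_{n+\nu}(K\varphi),$$
and hence $\widetilde E_n^{(j)}=\widetilde E_{n-j}+O(\delta^{n-j+\alpha})$ for $j\le n$.

Define $E$ by $E^{(\nu)}=\widetilde E_{2r}$ and $E^{(j)}(x)=\widetilde E_m^{(j)}(x)$ for $j<\nu$. Then $E\in C^{p-1}$, and
$$E^{(m)}=F+O(\delta^\alpha)\text{ within cells},\qquad E(t)=\widetilde E_m(t)+O(\delta^{2r+\alpha}|t-x|^\nu).$$
Applying (A12) to $T-E$ gives
$$\Delta(T)=-\widetilde E_m(x)+\int w\widetilde E_m\,dG_N+\lambda\int w^{(q)}E^{(q)}+O(\delta^{2r+\alpha}h^\nu).\tag{A14}$$

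Uniformly over $k$ and $t\in[\tau_k,\tau_{k+1}]$,
$$\widetilde E_m(t)=d_k^mF(\tau_k)\,b_m\{(t-\tau_k)/d_k\}+o(\delta^m).$$
The first term of (A14) is therefore $-d^mf^{(m)}(x)b_m(\xi)+o(\delta^m)$. Since $b_m$ has mean zero, $g$ is continuous and $D_N(\delta)=o(\delta)$, the $G_N$-integral of $\widetilde E_m$ over each cell is $o(\delta^{m+1})$, uniformly. Replacing $w$ by a constant on each cell and using (A11) shows that the second term is $o(\delta^m)+O(\theta\delta^m)$.

For the third term put $F_*=\sum_lh^l|F^{(l)}(0)|$. Since $|T^{(k)}(0)|\le|f^{(k)}(0)|+Cx^{2q-k}$ for $k\le2q$,
$$h^mF_*e_x(0)\le CR(x).\tag{A15}$$
Apply (A1) with $\iota=q$ and $E_n=E^{(m-n)}$. The boundary terms have indices $n=m+1+j-2q$ between $r+1$ and $2r-1$. For these, $\delta^{-n}E_n(0)$ is a linear combination of the $\mathcal D^lF(0)$ with bounded coefficients, so $|E_n(0)|\le C\delta^nF_*$. By (A11) and (A15),
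$$\lambda|E_n(0)w^{(j)}(0)|\le C\theta^nh^mF_*e_x(0)=o\{R(x)\}.$$
The terms at $t=1$ are $o(\lambda)$. At the knots, $E_{2r}$ equals $\delta^{2r}H$, where
$$H=\sum_{l=0}^\nu\beta_{2r+l}\,c_{2r,l}.$$
Combining these facts with (A10),
$$\Delta(f)=-d^mf^{(m)}(x)b_m(\xi)+(-1)^{p-q}\lambda\delta^{2r}\int_0^1H'w^{(p)}+O(\delta^{2r+\alpha}h^\nu)+o\{R(x)\}.\tag{A16}$$
For later use, note that the derivation of (A16) needs only $0<\alpha<\nu$ and a smooth density $\varphi'$, bounded away from zero, that satisfies the first bound in (A13).

**Step 6. Use of the Hölder condition.** By (A13), $H$ is a linear combination of the $\mathcal D^lF$ whose coefficient functions are bounded in $C^\alpha$. Hence $\|H\|_{C^\alpha}\le C$, and $|H^{(j)}(0)|\le Ch^{-j}F_*$ for $j<\alpha$.

Let $H_x$ be the Taylor polynomial of $H$ at $x$ of degree $\lfloor\alpha\rfloor$. Since $|H(t)-H_x(t)|\le C|t-x|^\alpha$, summation by parts over the cells and (A11) give
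$$\int(H-H_x)'w^{(p)}=O(h^{\alpha-m}).$$
Also
$$\int H_x'w^{(p)}=\sum_{j=1}^{\lfloor\alpha\rfloor}(-1)^{j-1}\big[H_x^{(j)}w^{(p-j)}\big]_0^1,\qquad|H_x^{(j)}(0)|\le C(h^{-j}F_*+x^{\alpha-j}).$$
Therefore, by (A11) and (A15),
$$\lambda\delta^{2r}\Big|\int H'w^{(p)}\Big|\le C\delta^{2r}h^\nu\{F_*e_x(0)+h^\alpha\}\le C\theta^{2r}R(x)+C\delta^{2r}h^{\nu+\alpha}.$$
Finally, $2r+\nu=m$ and $\nu+\alpha_*=2q\nu/m$, so
$$\delta^{2r}h^{\nu+\alpha}=h^{\alpha-\alpha_*}(\delta^m)^{2r/m}(h^{2q})^{\nu/m}=o(\delta^m+\lambda).$$
This also bounds the $O$-term in (A16). Thus (A8) holds in all cases, and (7) is proved.

**Step 7. The equidistant case.** For $p\ge2q-1$, every error above is $o(\delta^m+\lambda)$ except the one arising from (A6). Let $\tau_i=i/K$ and $x_i=i/N$. Then $t_0=0$, the two problems have the same knots on $[0,1]$, and $\varepsilon\le(Nh)^{-1}$.

Work in normalized units, with $J=[0,b]$ and $b=1/h$. For $v\in V$, the spline $\bar v=v-v_{[3b/4]}$ extends by zero to the half-line and agrees with $v$ at the evaluation point. By (A2) and Lemma 2,
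$$a(w-\tilde w,v)=\tilde a(\tilde w,\bar v)-a(\tilde w,\bar v)-a(\tilde w,v_{[3b/4]})=O(\varepsilon+e^{-cb})\|v\|.$$
Taking $v=w-\tilde w|_J$ gives $\|w-\tilde w\|\le C(\varepsilon+e^{-cb})$. The error in (7) due to (A6) is therefore at most
$$C\lambda h^{-q}\{(Nh)^{-1}+e^{-c/h}\},$$
which is $o(\lambda)$ when $Nh^{q+1}\to\infty$. $\square$

### A.5. Proof of Theorem 3

Here $\theta\to0$, $h/\ell\to1$, and the normalizing constant of $\varphi'$ tends to one. The functions $\ell^\alpha\cos(t/\ell)$ are bounded in $C^\alpha$ and tend uniformly to zero. This verifies the stated conditions.

For $k\ge1$, $\mathcal D^k\varphi'=O(\theta^k\ell^\alpha)=O(\delta^{\min(k,\alpha)})$. Thus (A16) holds without smoothing $\varphi$. Since $F=1$,
$$H=H_0+O(\theta\ell^\alpha),\qquad H_0=\frac{\beta_{2r}}{(\varphi')^{2r}}=c_K\beta_{2r}\{1+\ell^\alpha\cos(t/\ell)\},\qquad c_K\to1.$$
By summation by parts and (A11), $\int(H-H_0)'w^{(p)}=O(\theta\ell^{\alpha-m})$. For $x\in[1/4,1/2]$, all boundary terms are exponentially small, so
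$$\int H'w^{(p)}=(-1)^p\int H_0^{(m)}w+o(\ell^{\alpha-m}).$$

By Lemma 3, the rescaled weight function, centred at $x$, converges to $\mathcal K_{ss}(0,\cdot)$. The Fourier transform of this limit is $(1+s^{2q})^{-1}$, which equals $1/2$ at $s=1$. With the tail bound (A5), this gives
$$\int H_0^{(m)}w=\tfrac12\beta_{2r}\ell^{\alpha-m}\{\cos(x/\ell+m\pi/2)+o(1)\}$$
uniformly. Insert this in (A16) and use
$$\lambda\delta^{2r}\ell^{\alpha-m}=\delta^{2r}\ell^{\nu+\alpha}=\delta^m\ell^{\alpha-\alpha_*}.$$
Both remainders in (A16) are of smaller order. The errors of Step 2 and the term containing $S$ are $o(\delta^m)$, which completes the proof. $\square$

### A.6. Proof of Corollary 1

By Section A.1 and the spectral theorem,
$$\Lambda(\kappa)=\int\{\kappa/(1+\kappa s)\}^2\,d\varrho(s)$$
for a nonzero finite measure $\varrho$ on $[0,\infty)$ that does not depend on $\kappa$. Hence $\Lambda$ is strictly increasing.

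Put $U(s)=(Kh)^qu_{q-1}(Khs)$. In the normalized half-line problem, $U$ represents $v\mapsto v^{(q-1)}(0)$. Therefore $\|U\|\le C$, and (A5) gives $|U(s)|\le Ce^{-cs}$.

Applying $Q$ to a smooth cut-off of $s^{q-1}/(q-1)!$ gives a spline $v$ with $v^{(q-1)}(0)=1$ and $\|v\|\le C$. By the Cauchy–Schwarz inequality, $U^{(q-1)}(0)=a(U,U)\ge c$. The interpolation inequality
$$|U^{(q-1)}(0)|\le\eta\|U\|+C_\eta\|U\|_{L_2[0,1]},$$
with $\eta$ small, yields $\|U\|_{L_2[0,1]}\ge c$. Consequently
$$\delta^{2q+1}\Lambda(\kappa)=\lambda^2h^{1-2q}\int U^2\asymp\lambda^2h^{1-2q}.$$
The other expression for this order follows from $\lambda/h^{2q}\asymp\min(1,k_q^{2q})$.

By (7), (A5) and (A9), the bias on $[0,1/2]$ equals
$$-\delta^mf^{(m)}(x)b_m(Kx)+\lambda h^{-q}f^{(q)}(0)U(x/h)+O(\lambda)+o(\delta^m)+\{O(\delta^m)+o(\lambda h^{-q})\}e^{-cx/h}.$$
A reflected formula holds on $[1/2,1]$. This gives the upper bound for the supremum.

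Near an interior point where $f^{(m)}\ne0$, the supremum is at least $c\delta^m-C\lambda$. On $[0,h]$ it is at least $c\lambda h^{-q}-C\delta^m$. Since $\lambda\le h^q\cdot\lambda h^{-q}$ and $h\to0$, a suitable weighted average of these two inequalities gives the lower bound.

The remainder terms have $L_2$ norm $o(\delta^m+\lambda h^{1/2-q})$. The integral of the product of the two leading terms is $O(\delta^m\lambda h^{1-q})$, which is $o(\delta^{2m}+\lambda^2h^{1-2q})$. The formula for the integrated squared bias now follows from $\int_0^1b_m^2=|\beta_{2m}|$. $\square$

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 337–404.

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36, 293–304.

Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.

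Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* 48, 1718–1741.

Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* 96, 529–544.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. *Numer. Math.* 23, 193–197.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Equivalent kernels for smoothing splines. *J. Integral Equations Appl.* 18, 197–225.

Huang, S.-Y. and Studden, W. J. (1993). An equivalent kernel method for least squares spline regression. *Statist. Decisions*, Suppl. 3, 179–201.

Messer, K. and Goldstein, L. (1993). A new class of kernels for nonparametric curve estimation. *Ann. Statist.* 21, 179–195.

Raket, L. L. (2026). Tying up loose ends: Boundary conditions for splines and Gaussian processes. arXiv:2612.37959.

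Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11, 141–156.

Schoenberg, I. J. (1973). *Cardinal Spline Interpolation*. SIAM.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edn. Cambridge University Press.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika* 103, 121–131. arXiv:1602.06318.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Utreras, F. I. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* 54, 235–249.

Wang, X., Shen, J. and Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. *Electron. J. Statist.* 5, 1–17.

Xiao, L. (2019). Asymptotic theory of penalized splines. *Electron. J. Statist.* 13, 747–794.

Xiao, L., Li, Y., Apanasovich, T. V. and Ruppert, D. (2012). Local asymptotics of P-splines. arXiv:1201.0708.

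Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* 26, 1760–1782.
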